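# Exact minimizers of a convexified vertex count

Claude

*Autonomous unpublished manuscript*

**Abstract** The functional $\mathrm{TVX}_0$ of Bredies, Pock and Wirth is a convex relaxation of the perimeter of a polygon plus $\beta$ times its number of vertices. We ask how many vertices its minimizers have, and answer this for inpainting around a smooth convex body of positive curvature. The gap is assumed to be wide enough and far enough from the image border, which holds for all small $\beta$. We determine all minimizers. Their vertex count is a real number $\nu$, the reciprocal of a rotation number of the outer length billiard. A polygon is optimal if and only if $\nu$ is an integer. If $\nu$ is irrational, the minimizer is unique and continuous, and it is an extreme point of a ball of the regularizer, modulo constants. For a generic body, $\beta\mapsto\nu$ is a devil's staircase. Nevertheless, for every body in our class, the weights $\beta<\varepsilon$ that admit a discontinuous minimizer have measure $O(\varepsilon^M)$ for every $M$.

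## 1 Introduction

Much of our understanding of total variation regularization comes from problems that can be solved exactly. Convex shapes lead to explicit solutions [5], and thresholding turns minimizers of relaxed binary problems into optimal sets [12]. Far less is known about convex regularizers that involve the turning of the level lines.

A basic energy of this kind assigns to a polygon $P$ the value

$$\alpha\operatorname{Per}(P)+\beta\,\#\{\text{vertices of }P\}.\tag{1.1}$$

By lifting image gradients to the space of positions and orientations, Bredies, Pock and Wirth [9] obtained a convex relaxation $\mathrm{TVX}_0^{\alpha,\beta}$ of (1.1). Their experiments show a preference for polygonal shapes. They also show intermediate gray values, which the authors attribute to non-uniqueness and to weak data terms. Related relaxations of curvature energies are studied in [10, 11, 21]. Chambolle and Pock [11] proved that the relaxation of a coercive convex curvature energy takes the correct value on $\mathscr C^2$ sets, and [10, 11] give shapes on which it is too low. These results concern the value of a relaxation on a given shape. We are not aware of a result that determines the minimizers of a nontrivial imaging problem for $\mathrm{TVX}_0$.

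In this paper we ask how many vertices such a minimizer has. By scaling we take $\alpha=1$, and we write $J_\beta=\mathrm{TVX}_0^{1,\beta}$. Let $K$ be an *oval*, that is, a planar convex body with $\mathscr C^\infty$ boundary of positive curvature. Let $D$ be a compact convex neighborhood of $K$ in the image domain $\Omega$. We consider the inpainting problem [9, Example 4.10]

$$\min\ J_\beta(u)\qquad\text{subject to }u=1\text{ on }K,\quad u=0\text{ on }\Omega\setminus D.\tag{1.2}$$

One expects the solution to be a circumscribed polygon. Under Assumption 4.1, which holds for all small $\beta$, we prove that the minimizers are exactly the functions

$$u_m(x)=\big(1-m\{\text{tangents that strictly separate }x\text{ from }\operatorname{int}K\}\big)_+,\tag{1.3}$$

where $m$ ranges over certain action-minimizing measures of the outer length billiard about $K$. All these measures have the same mass $\nu=\nu(\beta)$, and this is the relaxed number of vertices. Its arithmetic decides what the image looks like.

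- A binary minimizer exists if and only if $\nu$ is an integer.
- If $\nu=q/k$ in lowest terms, the minimizers are averages of normalized winding numbers of star polygons with $q$ vertices and $k$ turns.
- If $\nu$ is irrational, the minimizer is unique and continuous.

The last case is the typical one: it occurs for all $\beta<\varepsilon$ outside a set whose measure is smaller than any power of $\varepsilon$ as $\varepsilon\to0$. Gray values therefore arise even with hard constraints and a unique minimizer.

The outer length billiard was introduced by Albers and Tabachnikov [1] and studied further in [4, 6]. On the dynamical side we use classical methods: minimal configurations and measures [3, 17, 18], effective potentials [13], locking at rational rotation numbers [19], and invariant curves near the boundary [15, 16, 20]. The main new step is a calibration. It shows that no lifting does better than these billiard measures, although liftings may contain crossing, cancelling and backward edges, as well as edges that leave the image.

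Section 2 decomposes liftings into segments. Section 3 treats a reduced problem on the circle of tangent directions, and Section 4 proves that it is equivalent to (1.2). Section 5 studies the function $\nu$. The last section lists some open questions.

## 2 Liftings as superpositions of segments

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $\vartheta^\perp$ be the counterclockwise rotation of $\vartheta$ by $\pi/2$. We use the form of the functional derived in [9, Example 4.5].

**Definition 2.1.** A *lifting* of $u\in\mathrm{BV}(\Omega)$ is a finite measure $\mu\ge0$ on $\Omega\times S^1$ such that

$$\nabla u(A)=\int_{A\times S^1}\vartheta^\perp\,\mathrm d\mu(x,\vartheta)\qquad\text{for all Borel sets }A\subset\Omega.$$

Its *vertex count* is $T(\mu)=\frac12\|\vartheta\cdot\nabla_x\mu\|\in[0,\infty]$. Here the derivative is distributional and $\|\cdot\|$ is the total variation on $\Omega\times S^1$. We set

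$$J_\beta(u)=\min\{\|\mu\|+\beta T(\mu)\mid\mu\text{ is a lifting of }u\}.$$

The minimum is attained by weak* compactness. For $a\ne b$, let $\mu_{a,b}$ be the product of $\mathscr H^1$ on $[a,b]$ with the Dirac mass at $(b-a)/|b-a|$. The following statement is an elementary relative of Smirnov's decomposition [23].

**Proposition 2.2.** *If $\mu\geq0$ is finite and $T(\mu)<\infty$, there is a $\sigma$-finite measure $\Pi\ge 0$ on the pairs $a\ne b$ with $]a,b[\subset\Omega$ such that*

$$\mu=\int\mu_{a,b}\,\mathrm d\Pi,\qquad T(\mu)=\frac12\int\big(\chi_\Omega(a)+\chi_\Omega(b)\big)\,\mathrm d\Pi.$$

*Proof.* Describe $(x,\vartheta)$ by the oriented line $L$ through $x$ with direction $\vartheta$ and by $l=x\cdot\vartheta$. Then $\vartheta\cdot\nabla_x=\partial_l$. Let $\Lambda$ be the projection of $\mu+|\partial_l\mu|$ to the space of lines. Disintegrate $\mu=\Lambda\otimes\mu_L$ and $\partial_l\mu=\Lambda\otimes\sigma_L$, see [2, Section 2.5].

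Testing with a countable dense family of product functions shows that $\partial_l\mu_L=\sigma_L$ on $L\cap\Omega$ for $\Lambda$-a.e. $L$. Thus $\mu_L$ has a density $g_L\ge0$ of variation $\|\sigma_L\|$. For a.e. $c>0$, the set $\{g_L>c\}$ is, up to a null set, a union of open intervals whose endpoints in $\Omega$ are counted by its perimeter. Let $\Pi$ be the integral, with respect to $\mathrm dc\,\mathrm d\Lambda$, of the counting measures on these intervals. The two identities are the layer cake formula and the coarea formula. $\square$

## 3 A reduced problem on the unit circle

A polygon circumscribed about $K$ is described by the normal directions of its edges. We first express its energy in these variables and then pass to measures.

### 3.1 Tangents to an oval

Assume $0\in\operatorname{int}K$. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$, $n_\theta=(\cos\theta,\sin\theta)$ and $\tau_\theta=n_\theta^\perp$. Let $p>0$ be the support function of $K$ and $r=p+p''>0$ its radius of curvature. The boundary point with normal $n_\theta$ is $\gamma(\theta)=p(\theta)n_\theta+p'(\theta)\tau_\theta$, and $|\partial K|=\int_{\mathbb T}p$. The tangents in (1.3) correspond to the arc

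$$I(x)=\{\theta\in\mathbb T\mid x\cdot n_\theta>p(\theta)\}.$$

Let $X=\{(s,t)\in\mathbb R^2\mid0\le t-s<\pi\}$ and write $\delta=t-s$. The tangents at $\gamma(s)$ and $\gamma(t)$ meet in

$$v(s,t)=\gamma(s)+l_1\tau_s=\gamma(t)-l_2\tau_t,$$

where $v(s,s)=\gamma(s)$ and

$$l_1=\frac1{\sin\delta}\int_s^tr(\theta)\sin(t-\theta)\,\mathrm d\theta,\qquad l_2=\frac1{\sin\delta}\int_s^tr(\theta)\sin(\theta-s)\,\mathrm d\theta.\tag{3.1}$$

We have $I(v(s,t))={]s,t[}$. The map $v$ is the universal covering of $\mathbb R^2\setminus\operatorname{int}K$, with deck transformation $(s,t)\mapsto(s+2\pi,t+2\pi)$. We denote the quotient by $X/2\pi$. A function on $X$ or $\mathbb R$ has *increment* $c$ if translation by $2\pi$ adds $c$ to it.

Differentiating $v\cdot n_s=p(s)$ and $v\cdot n_t=p(t)$ gives

$$\partial_sv=\frac{l_1}{\sin\delta}\,\tau_t,\qquad\partial_tv=\frac{l_2}{\sin\delta}\,\tau_s.\tag{3.2}$$

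Since $p>0$, the polar angle $\arg v(s,t)$ is strictly increasing in both variables.

The excess length of a vertex over the arc that it replaces is

$$\begin{aligned}h(s,t)&=l_1+l_2-\int_s^tr=\int_s^t\big(v(s,t)\cdot n_\theta-p(\theta)\big)\,\mathrm d\theta\\&=\big(p(s)+p(t)\big)\tan\frac\delta2-\int_s^tp.\end{aligned}\tag{3.3}$$

These expressions agree because $\int_s^tn_\theta\,\mathrm d\theta=\tau_s-\tau_t=(n_s+n_t)\tan(\delta/2)$. The same identity gives

$$\int_s^t\big(x\cdot n_\theta-p(\theta)\big)\,\mathrm d\theta\ge h(s,t)\qquad\text{if }x\cdot n_s\ge p(s)\text{ and }x\cdot n_t\ge p(t).\tag{3.4}$$

For $s<t$, equality holds only at $x=v(s,t)$. From (3.2) and (3.3) we obtain, for $s<t$,

$$\partial_1h=-l_1\tan\frac\delta2,\qquad\partial_2h=l_2\tan\frac\delta2,\qquad\partial_1\partial_2h=-\frac{l_1+l_2}{2\cos^2(\delta/2)}<0.\tag{3.5}$$

The function $h$ generates the outer length billiard; for (3.3) and (3.5), see also [6, Section 2].

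Consider the gain $h(s,t)-h(s,\frac{s+t}2)-h(\frac{s+t}2,t)$ from bisecting $[s,t]$. It is positive for $s<t$ by (3.5), and at least $2\min p\cdot\tan(\delta/2)-4\max p$ by (3.3). Hence there is a smallest $\delta_\beta\in{]0,\pi[}$ such that the gain exceeds $\beta$ whenever $t-s>\delta_\beta$. This number is nondecreasing in $\beta$ and tends to $0$ with $\beta$.

### 3.2 Optimal circulations

**Definition 3.1.** A *chain* is a sequence $\theta_0,\dots,\theta_q$, $q\geq 0$, whose steps $(\theta_i,\theta_{i+1})$ lie in $X$. Its *action* is $\sum_{i<q}(h(\theta_i,\theta_{i+1})+\beta)$. It is *closed of type* $(q,k)$ if $\theta_q=\theta_0+2\pi k$ with an integer $k\ge1$. Let $e(\beta)$ be the infimum, over all closed chains, of the action divided by $k$.

A *circulation* is a finite measure $\lambda\ge0$ on $X/2\pi$ that has equal marginals on $\mathbb T$ and satisfies $\int(t-s)\,\mathrm d\lambda=2\pi$. Its action is $\int(h+\beta)\,\mathrm d\lambda$.

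A closed chain describes a circumscribed star polygon with vertices $v(\theta_i,\theta_{i+1})$ and length $k|\partial K|+\sum_ih(\theta_i,\theta_{i+1})$. Giving each step the mass $1/k$ produces a circulation.

For a continuous $w:\mathbb R\to\mathbb R$ with increment $c$, put

$$d_w(s,t)=h(s,t)+\beta-w(t)+w(s).$$

Since $w(\theta)-c\theta/2\pi$ is periodic, every circulation satisfies

$$\int\big(w(t)-w(s)\big)\,\mathrm d\lambda=c,\qquad\int(h+\beta)\,\mathrm d\lambda=c+\int d_w\,\mathrm d\lambda.\tag{3.6}$$

**Proposition 3.2.** *There is a nondecreasing Lipschitz function $w$ with increment $e(\beta)$ and $d_w\ge0$ on $X$. The least action of a circulation is attained and equals $e(\beta)$.*

We call such a function $w$ a *potential*.

*Proof.* Let $w(t)$ be the infimum of $e(\beta)\theta_0/2\pi$ plus the action, over all chains that end in $t$. Every chain can be closed by three equal steps of total length at most $2\pi$. Hence its action is at least $e(\beta)(t-\theta_0)/2\pi-C$, and $w$ is finite.

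Translating chains gives the increment, and appending a step gives $d_w\ge0$. Replacing each $\theta_i$ by $\min(\theta_i,t)$ does not increase the action, by (3.5), so $w$ is nondecreasing. By bisection it suffices to use steps of length at most $\delta_\beta$. Moving the last point of a chain then shows that $w$ is Lipschitz. Its constant is at most the larger of $e(\beta)/2\pi$ and the maximum of $\partial_2h$ on $\{t-s\le(\pi+\delta_\beta)/2\}$.

By (3.6), every circulation has action at least $e(\beta)$. A minimizing sequence of closed chains with steps at most $\delta_\beta$ gives circulations of bounded mass on a fixed compact set. Any weak* limit has action $e(\beta)$. $\square$

Fix a potential $w$ and let $\Gamma=\{d_w=0\}$. A circulation is optimal if and only if it is concentrated on $\Gamma$. We have $d_w=\beta$ on the diagonal, and bisection shows that $d_w>0$ for $t-s>\delta_\beta$. Hence $\Gamma/2\pi$ is a compact subset of $\{0<t-s\le\delta_\beta\}$.

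A sequence $(\theta_i)_{i\in\mathbb Z}$ is *calibrated* if all its steps lie in $\Gamma$. Let $A\subset\mathbb R$ be the closed set of points that occur in calibrated sequences.

**Proposition 3.3.** *There is an increasing homeomorphism $F$ of $\mathbb R$, with increment $2\pi$ and $0<F(\theta)-\theta\le\delta_\beta$, whose orbits in $A$ are the calibrated sequences. Let $\omega=\lim_{i\to\infty} F^i(0)/i$ and $\nu=2\pi/\omega$. The optimal circulations are the measures $(\mathrm{id},F)_\#m$, where $m$ is an $F$-invariant measure of mass $\nu$ on $A/2\pi$. The periodic extension of such an $m$ satisfies*

$$m\big([\sigma,F(\sigma)[\big)=1\qquad\text{for all }\sigma\in\mathbb R.\tag{3.7}$$

*Proof.* In a calibrated sequence, $\theta_i$ minimizes $d_w(\theta_{i-1},\cdot)+d_w(\cdot,\theta_{i+1})$. This gives the billiard law

$$\partial_2h(\theta_{i-1},\theta_i)+\partial_1h(\theta_i,\theta_{i+1})=0.$$

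By (3.5), two consecutive terms therefore determine the sequence. If two calibrated sequences share a term, the past of one followed by the future of the other is also calibrated, so the two coincide. Thus $\theta_0\mapsto\theta_1$ defines a bijection $F$ of $A$.

Suppose that $s<s'$ and $t'=F(s')<t=F(s)$. Then (3.5) gives

$$d_w(s,t')+d_w(s',t)<d_w(s,t)+d_w(s',t')=0,$$

which is impossible. So $F$ is increasing, and we extend it affinely across the gaps of $A$.

The support of an optimal circulation is a compact subset of $\Gamma/2\pi$ whose two projections agree. Each of its points therefore extends to a calibrated sequence. Hence the circulation is $(\mathrm{id},F)_\#m$ with $m$ invariant. Every invariant $m$ satisfies $\int(F(\theta)-\theta)\,\mathrm dm=\omega\|m\|$. This gives $\|m\|=\nu$ and also proves the converse.

By invariance, the left-hand side of (3.7) does not depend on $\sigma$. Its integral over $[0,2\pi]$ is $\int_{\mathbb T}(\theta-F^{-1}(\theta))\,\mathrm dm=2\pi$. $\square$

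We write $\mathscr M_\beta$ for the set of marginals of optimal circulations and $\nu(\beta)$ for their common mass. Both depend only on $K$ and $\beta$.

**Proposition 3.4.** *The function $\nu$ is continuous and nonincreasing, and it maps $]0,\infty[$ onto $]2,\infty[$. Moreover, $e'=\nu$, and $e(\beta)=O(\beta^{2/3})$ as $\beta\to0$.*

*Proof.* For later use we also let the oval vary. Let $\beta_j\to\beta$ and $p_j\to p$ in $\mathscr C^\infty$. Take the potentials $w_j$ constructed above, normalized by $w_j(0)=0$, and optimal circulations $\lambda_j$. The $w_j$ are uniformly Lipschitz, and the $\lambda_j$ have bounded masses and supports in a fixed compact set. Along a subsequence they converge to a function $\bar w$ and a circulation $\bar\lambda$ with $d_{\bar w}\ge0$ and $\int d_{\bar w}\,\mathrm d\bar\lambda=0$. By (3.6), $\bar w$ is a potential and $\bar\lambda$ is optimal. This proves continuity.

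Testing with an optimal circulation gives $e(b)\le e(\beta)+(b-\beta)\nu(\beta)$ for all $b>0$. So $e$ is concave, $\nu$ is nonincreasing and $e'=\nu$.

We have $2<2\pi/\delta_\beta\le\nu(\beta)\le e(\beta)/\beta$. Hence $\nu\to\infty$ as $\beta\to0$, and equidistant chains of type $(2k+1,k)$ show that $\nu\to2$ as $\beta\to\infty$. Finally, $h=O(\delta^3)$, so an equidistant chain of type $(\lceil\beta^{-1/3}\rceil,1)$ has action $O(\beta^{2/3})$. $\square$

## 4 Solution of the inpainting problem

We return to (1.2). The gap must leave room for the vertices. In addition, it must not pay to extend an edge to $\partial\Omega$, where its endpoint is not counted.

**Assumption 4.1.** *The set $D\subset\Omega$ is compact and convex, it contains all points $v(s,t)$ with $t-s\le\delta_\beta$, and $\operatorname{dist}(D,\partial\Omega)>\beta/2$.*

For a fixed compact convex neighborhood $D\subset\Omega$ of $K$, this holds for all small $\beta$. For fixed $\beta$, it holds if $D$ and $\Omega$ are large enough. We assume it throughout this section and put

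$$E=|\partial K|+e(\beta).$$

### 4.1 Construction of the minimizers

For $m\in\mathscr M_\beta$, let $V(\theta)=v(\theta,F(\theta))\in D$ and

$$u_m(x)=\big(1-m(I(x))\big)_+,\qquad\mu_m=\int_{\mathbb T}\mu_{V(F^{-1}(\theta)),V(\theta)}\,\mathrm dm(\theta).$$

The segment with parameter $\theta$ is tangent to $K$ at $\gamma(\theta)$.

**Proposition 4.2.** *The function $u_m$ is feasible for (1.2), and $\mu_m$ is a lifting of it with $\|\mu_m\|=E-\beta\nu$ and $T(\mu_m)\le\nu$.*

*Proof.* Let $\Delta(\theta)\subset D$ be the positively oriented triangle with corners $0$, $V(F^{-1}(\theta))$ and $V(\theta)$, without its first radial side. We claim that

$$u_m(x)=\int_{\mathbb T}\chi_{\Delta(\theta)}(x)\,\mathrm dm(\theta)\qquad\text{for }x\ne0.\tag{4.1}$$

Since $\arg V$ is strictly increasing, exactly one $\sigma\in\mathbb T$ has $V(\sigma)$ on the ray through $x$. The point $x$ lies in $\Delta(\theta)$ if and only if $\theta\in[\sigma,F(\sigma)[\,\setminus I(x)$. If $|x|\le|V(\sigma)|$, then $I(x)\subset{]\sigma,F(\sigma)[}$. Otherwise $I(x)\supset[\sigma,F(\sigma)]$. In both cases (4.1) follows from (3.7). In particular, $u_m$ vanishes outside $D$, and it equals $1$ on $K$ by definition.

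In the gradient of (4.1), the radial sides cancel because $m$ is invariant. Hence $\mu_m$ is a lifting of $u_m$. Each segment has vertex count one, so $T(\mu_m)\le\nu$. With $\lambda=(\mathrm{id},F)_\#m$, equations (3.3) and (3.6) give

$$\|\mu_m\|=\int(l_1+l_2)\,\mathrm d\lambda=|\partial K|+\int h\,\mathrm d\lambda=E-\beta\nu.\qquad\square$$

### 4.2 A calibration

Call a nondegenerate oriented segment $[a,b]$ *exterior* if $]a,b[\,\cap K=\emptyset$. Such a segment lifts to a path in $X$. For a function $\Phi$ on $X$ that has an increment, the difference $\Phi(b)-\Phi(a)$ along this path does not depend on the lift. We define

$$c(a,b)=|b-a|+\tfrac\beta2\,\#\big(\{a,b\}\setminus K\big).$$

The first step is to reduce an arbitrary lifting to exterior segments.

**Proposition 4.3.** *Let $u$ be feasible, and let $\mu$ be a lifting of $u$ with $T(\mu)<\infty$. Then there is a finite measure $\tilde\Pi\ge0$ on exterior segments in $D$ with the following properties.*

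1. *We have $\int c\,\mathrm d\tilde\Pi\le\|\mu\|+\beta T(\mu)$, and equality implies $\mu=\int\mu_{a,b}\,\mathrm d\tilde\Pi$.*
2. *The two marginals of $\tilde\Pi$ agree.*
3. *For every continuous $\Phi:X\to\mathbb R$ with an increment, $\int(\Phi(b)-\Phi(a))\,\mathrm d\tilde\Pi$ equals that increment.*

*Proof.* Take $\Pi$ from Proposition 2.2. Replace each segment $[a,b]$ by its *pieces*, the closures of the nondegenerate components of $[a,b]\cap(D\setminus K)$. There are at most two. This defines $\tilde\Pi$.

An endpoint of a piece that lies outside $K$ is an endpoint of $[a,b]\cap D$. If $a\notin\Omega$, the discarded part between $a$ and $D$ is longer than $\beta/2$, and likewise for $b$. Therefore

$$\sum_{\text{pieces}}c\le|b-a|+\tfrac\beta2\big(\chi_\Omega(a)+\chi_\Omega(b)\big),$$

and equality implies that no length is discarded. Integration proves item 1. Every piece has an endpoint outside $K$, so $c\ge\beta/2$ and $\tilde\Pi$ is finite.

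A segment meets $\partial K$ in at most two points, so $\mu(\partial K\times S^1)=0$. Also, $\nabla u$ vanishes on $\operatorname{int}K$ and on $\Omega\setminus D$. Hence the restriction of $\mu$ to $(D\setminus K)\times S^1$, which is $\int\mu_{a,b}\,\mathrm d\tilde\Pi$, is still a lifting of $u$. For every smooth vector field $Z$ this means

$$\int\Big(\int_a^bZ\cdot\mathrm dx\Big)\,\mathrm d\tilde\Pi=\int_\Omega u\operatorname{curl}Z\,\mathrm dx.$$

Gradient fields give item 2. Taking $Z=\nabla\arg$, cut off near the origin inside $K$, gives $\int(\arg b-\arg a)\,\mathrm d\tilde\Pi=2\pi$. Item 3 follows, because $\Phi$ is a multiple of $\arg$ plus a continuous function on $\mathbb R^2\setminus\operatorname{int}K$. $\square$

The second step extends the potential from the circle of directions to the whole exterior of $K$.

**Proposition 4.4.** *There is a continuous $\Phi:X\to\mathbb R$ with increment $E$ such that $\Phi(b)-\Phi(a)\le c(a,b)$ for every exterior segment. Equality is possible only for the segments*

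$$[\gamma(s),v(s,t)]\quad\text{and}\quad[v(s,t),\gamma(t)],\qquad(s,t)\in\Gamma.\tag{4.2}$$

*Proof.* We regard $x=v(s_x,t_x)$ as a point of the covering $X$. Let $\theta_x\in[s_x,t_x]$ be the parameter of the point of $K$ nearest to $x$. Define

$$G(x,\theta)=w(\theta)+x\cdot\tau_\theta+\int_0^\theta p.$$

For $s_x\le s\le t\le t_x$, inequality (3.4) gives

$$G(x,t)-G(x,s)=w(t)-w(s)-\int_s^t\big(x\cdot n_\theta-p(\theta)\big)\,\mathrm d\theta\le\beta.\tag{4.3}$$

Equality holds only if $(s,t)\in\Gamma$ and $x=v(s,t)$. Now set

$$g^-(x)=\min_{[s_x,\theta_x]}G(x,\cdot),\qquad g^+(x)=\max_{[\theta_x,t_x]}G(x,\cdot),\qquad\Phi=\tfrac12(g^-+g^+).$$

These functions are continuous and have increment $E$. We have $0\le g^+-g^-\le\beta$ by (4.3), and $g^+=g^-$ on $\partial K$. Since

$$\Phi(b)-\Phi(a)=g^-(b)-g^+(a)+\tfrac12(g^+-g^-)(a)+\tfrac12(g^+-g^-)(b),$$

it suffices to prove $g^-(b)-g^+(a)\le|b-a|$.

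Suppose first that $\theta_b\le\theta_a$. The value $G(x,\theta_x)=w(\theta_x)+p'(\theta_x)+\int_0^{\theta_x}p$ is an increasing function of $\theta_x$ alone. Hence

$$g^-(b)-g^+(a)\le G(b,\theta_b)-G(a,\theta_a)\le0<|b-a|.$$

Suppose next that $\theta_a<\theta_b$. Some tangent separates $[a,b]$ from $\operatorname{int}K$. By continuity, one representative of its normal angle lies in $[s_x,t_x]$ for every $x$ on the lifted segment. Thus $s_b\le t_a$, and there is a point $\theta\in[\theta_a,t_a]\cap[s_b,\theta_b]$. We obtain

$$g^-(b)-g^+(a)\le G(b,\theta)-G(a,\theta)=(b-a)\cdot\tau_\theta\le|b-a|.$$

Finally, assume $\Phi(b)-\Phi(a)=c(a,b)$. Then we are in the second case and all estimates used are equalities. If $b\in K$, then $b=\gamma(\theta)$. If $b\notin K$, then $g^+(b)-G(b,\theta)=\beta$, and (4.3) gives $b=v(\theta,t)$ with $(\theta,t)\in\Gamma$. In the same way, either $a=\gamma(\theta)$ or $a=v(s,\theta)$ with $(s,\theta)\in\Gamma$. Since $a\ne b$ and $\gamma(\theta)\notin{]a,b[}$, exactly one endpoint equals $\gamma(\theta)$. $\square$

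### 4.3 Structure of the minimizers

The upper and lower bounds now match.

**Theorem 4.5.** *Let $K$ be an oval and let Assumption 4.1 hold. The minimum in (1.2) is $|\partial K|+e(\beta)$, and the minimizers are exactly the functions $u_m$ with $m\in\mathscr M_\beta$. Every optimal lifting of a minimizer has vertex count $\nu=\nu(\beta)$. Furthermore:*

1. *If $\nu$ is irrational, the minimizer is unique and continuous on $\Omega$.*
2. *If $\nu=q/k$ in lowest terms, the minimizers are the averages, with respect to probability measures, of the functions $k^{-1}\operatorname{wind}(P,\cdot)$. Here $P$ ranges over the shortest circumscribed star polygons of type $(q,k)$.*
3. *A binary minimizer exists if and only if $\nu$ is an integer. In that case a circumscribed $\nu$-gon is optimal.*

*Proof.* For a feasible $u$ and a lifting $\mu$ of finite energy, Propositions 4.3 and 4.4 give

$$\|\mu\|+\beta T(\mu)\ge\int c\,\mathrm d\tilde\Pi\ge\int\big(\Phi(b)-\Phi(a)\big)\,\mathrm d\tilde\Pi=E.$$

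By Proposition 4.2, each $u_m$ is therefore a minimizer, and $T(\mu_m)=\nu$.

Conversely, assume equality. Then $\mu=\int\mu_{a,b}\,\mathrm d\tilde\Pi$, and $\tilde\Pi$ is concentrated on the two families (4.2). Let $\lambda_1$ and $\lambda_2$ be the corresponding measures on $\Gamma/2\pi$. Equality of the marginals of $\tilde\Pi$ outside $K$ gives $\lambda_1=\lambda_2=:\lambda$. Their equality on $\partial K$ shows that $\lambda$ has equal marginals. Item 3 of Proposition 4.3, applied to the function $(s+t)/2$, gives $\int(t-s)\,\mathrm d\lambda=2\pi$.

So $\lambda$ is a circulation concentrated on $\Gamma$, and $\lambda=(\mathrm{id},F)_\#m$ with $m\in\mathscr M_\beta$. Joining the two pieces at each $\gamma(\theta)$ gives $\mu=\mu_m$, and hence $u=u_m$.

We now use Poincaré's theory of orientation-preserving circle homeomorphisms [14, Chapter 11]. If the rotation number $\omega/2\pi=1/\nu$ is irrational, there is exactly one invariant probability measure, and it has no atoms. Since the endpoints of $I(x)$ depend continuously on $x$, this proves item 1.

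If $1/\nu=k/q$, every invariant measure is an average of uniform measures on orbits with $F^q(\theta)=\theta+2\pi k$. By (3.6), the orbits of this kind in $A$ are precisely the closed chains of type $(q,k)$ with least action, or equivalently least length. Formula (4.1) is linear in $m$, and for a single orbit it equals $k^{-1}\operatorname{wind}(P,\cdot)$ almost everywhere. This proves item 2 and the sufficiency in item 3.

If $u_m$ is binary, then $m(]s,t[)\notin{]0,1[}$ for a.e. $(s,t)\in X$. Every point of the support of $m$ is then an atom of mass at least $1$, and of mass exactly $1$ by (3.7). So $\nu=\|m\|$ is an integer. $\square$

**Example 4.6.** For the unit disc, $h=2\tan(\delta/2)-\delta$. Let $\omega\in{]0,\pi[}$ solve

$$\beta=\frac{\omega-\sin\omega}{\cos^2(\omega/2)}.$$

For $w(\theta)=\theta\tan^2(\omega/2)$, the function $d_w$ is nonnegative and vanishes exactly at $\delta=\omega$. Hence $\nu=2\pi/\omega$, and the measure $\mathrm d\theta/\omega$ gives the minimizer

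$$u(x)=\Big(1-\frac2\omega\arccos\frac1{|x|}\Big)_+,\qquad|x|\ge1.$$

Among the weights that satisfy Assumption 4.1, all but countably many have no other minimizer.

Representer theorems describe solutions of inverse problems through the extreme points of a ball of the regularizer. For the total variation, these are multiples of characteristic functions [7, 8]. The next result shows that $\mathrm{TVX}_0$ behaves differently. It also shows that thresholding does not recover the vertex count.

**Proposition 4.7.** *In the setting of Theorem 4.5, let $\nu$ be irrational and let $u$ be the minimizer.*

1. *The continuous function $u$ is an extreme point of $\{J_\beta\le E\}$, modulo constants.*
2. *Let $0<z<1$. If $S=\{u>z\}$ has finite perimeter, the lifting $\mu$ of $\chi_S$ by its oriented reduced boundary satisfies $T(\mu)\ge\nu/(1-z)$.*

*Proof.* Let $u=(u_1+u_2)/2$ with $J_\beta(u_i)\le E$, and let $\mu_i$ be optimal liftings. Their mean is an optimal lifting of $u$, so it equals $\mu_m$. Hence $\nabla u_i$ vanishes on the connected open sets $\operatorname{int}K$ and $\Omega\setminus D$. After subtracting constants, $u_i=0$ outside $D$ and $u_i=c_i$ on $K$, where $c_1+c_2=2$. By homogeneity and Theorem 4.5, $c_iE\le J_\beta(u_i)\le E$. So $c_i=1$, and $u_i=u$ by uniqueness.

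For item 2, assume $T(\mu)<\infty$. Almost all segments of $\mu$ lie in the compact set $\{u=z\}\subset D\setminus K$. Thus $\tilde\Pi=\Pi$ in Proposition 4.3, and this measure has mass $T(\mu)$. Let $H$ be a distribution function of the periodic extension of $m$. The function $\Psi(s,t)=(H(s)+H(t))/2$ is continuous and has increment $\nu$. On $\{u=z\}$ we have $H(t_x)-H(s_x)=1-z$. Since $s_b\le t_a$ for every exterior segment,

$$\Psi(b)-\Psi(a)=H(s_b)-H(t_a)+1-z\le1-z.$$

Integration gives $\nu\le(1-z)T(\mu)$. $\square$

In particular, the unrelaxed functional [9, (4.1)], which integrates the vertex count over all level sets, is infinite at $u$.

**Remark 4.8.** The optimal value is still a good lower bound for polygons. Let $q=\lceil\nu(\beta)\rceil$, and choose $\beta_q\le\beta$ with $\nu(\beta_q)=q$. A $q$-gon that is optimal for $\beta_q$ is feasible. Its energy at weight $\beta$ exceeds $E$ by $\int_{\beta_q}^\beta(q-\nu(b))\,\mathrm db$, which is less than the price $\beta$ of one vertex.

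## 5 Dependence on the vertex weight

By Proposition 3.4, all three cases of Theorem 4.5 occur for every oval and for arbitrarily small weights. We now study how often they occur.

### 5.1 Locking at rational values

We identify ovals with their support functions. These form the open subset $\mathscr P=\{p>0,\ p+p''>0\}$ of $\mathscr C^\infty(\mathbb T)$.

**Theorem 5.1.** *For a residual set of ovals in $\mathscr P$, every rational number greater than $2$ is the value of $\nu$ on a nondegenerate interval. For these ovals, the continuous function $\nu$ is locally constant on an open dense set.*

*Proof.* Fix $q/k>2$ in lowest terms and an oval $p_0$. Choose $\beta$ with $\nu(\beta)=q/k$, a potential $w_0$, and a periodic orbit of $F$ in $A/2\pi$. Let $O\subset\mathbb R$ be the preimage of this orbit. Take a smooth periodic $\psi\ge0$ that vanishes exactly on $O$. For small $\varepsilon>0$, put

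$$p=p_0+\varepsilon\psi,\qquad w(\theta)=w_0(\theta)-\varepsilon\int_0^\theta\psi.$$

By (3.3), the function $d_w$ for $p$ equals the function $d_{w_0}$ for $p_0$ plus $\varepsilon(\psi(s)+\psi(t))\tan(\delta/2)$. It is nonnegative. A pair in $\Gamma$ with both entries in $A$ extends to a calibrated sequence, so the zero set of $d_w$ is $Z=\{(o,F(o))\mid o\in O\}$. By (3.6), the periodic orbit is optimal for $(p,\beta)$, and $w$ has the same increment as a potential.

We claim that $\nu=q/k$ on a neighborhood of $(p,\beta)$. Enumerate $O$ increasingly as $(o_i)$, so that $F(o_i)=o_{i+k}$. Choose a continuous $g$ with increment $q/k$ that equals $i/k$ near $o_i$. Every circulation satisfies

$$\|\lambda\|-\frac qk=\int\big(1-g(t)+g(s)\big)\,\mathrm d\lambda,$$

and the integrand vanishes on an open periodic neighborhood $U$ of $Z$.

If the claim fails, there are $(p_j,\beta_j)\to(p,\beta)$ with calibrated sequences whose step $(\theta_0,\theta_1)$ lies outside $U$. As in Proposition 3.4, we obtain in the limit a potential $\bar w$ for $(p,\beta)$ and a sequence $(\bar\theta_i)$ calibrated by $\bar w$, with $(\bar\theta_0,\bar\theta_1)\notin U$.

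The function $f=\bar w-w$ is periodic. It is constant on $O$, since both $d_w$ and $d_{\bar w}$ vanish along the optimal periodic orbit. Moreover,

$$0\le d_w(\bar\theta_i,\bar\theta_{i+1})=f(\bar\theta_{i+1})-f(\bar\theta_i).$$

These terms are summable, so $\operatorname{dist}(\bar\theta_i,O)\to0$ as $i\to\pm\infty$. Their sum is therefore zero. Hence $(\bar\theta_0,\bar\theta_1)\in Z$, a contradiction.

Thus the ovals for which $\nu^{-1}(q/k)$ has nonempty interior contain an open dense set. Intersecting over all $q/k$ proves the first assertion. The second follows because every interval on which $\nu$ is not constant contains a whole rational level set. $\square$

### 5.2 Prevalence of irrational values

For small weights the locking intervals are very short, even in total. To prove this we use the billiard map $B$ on $\mathbb T\times[0,\infty[$, defined by

$$B\big(s,-\partial_1h(s,t)\big)=\big(t,\partial_2h(s,t)\big),\qquad(s,t)\in X.$$

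We denote the second coordinate by $y$. By (3.1) and (3.5), $B$ is a homeomorphism that fixes $\{y=0\}$ and preserves the area $\mathrm ds\,\mathrm dy$. A *regular curve* is a $B$-invariant Lipschitz graph $y=y(s)>0$ on which $B$ is conjugate to an irrational rotation. Distinct regular curves are disjoint, since every orbit on such a curve is dense in it.

**Proposition 5.2.** *The area below a regular curve equals $e(\beta)$ for some $\beta>0$ with $\nu(\beta)$ irrational.*

*Proof.* Write the curve as $y=w'(s)$, and let $F$ be the induced map, lifted so that $0<F(s)-s<\pi$. Then $w'(t)=\partial_2h(F^{-1}(t),t)$. By (3.5), the derivative of $t\mapsto h(s,t)-w(t)$ has the sign of $t-F(s)$. So the minimum is attained exactly at $t=F(s)$.

The Lipschitz function $s\mapsto h(s,F(s))-w(F(s))+w(s)$ has derivative zero almost everywhere, and hence equals a constant $-\beta$. Comparison with $t=s$ gives $\beta>0$. For this weight, $d_w\ge0$, with equality on the graph of $F$. A suitable multiple of the invariant measure of $F$ defines a circulation on that graph. It is optimal by (3.6), so $e(\beta)$ is the increment of $w$. Its mass $\nu(\beta)$ is the reciprocal of the rotation number. $\square$

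We use the KAM theorem with measure estimate in the following standard form; see [20] and, for maps, [22].

**Theorem 5.3 (KAM).** *Let $f_0$ be holomorphic on a complex neighborhood $U$ of $[1,9]$, and real with $f_0'>0$ on $[1,9]$. There are $\ell\in\mathbb N$ and $C,\varepsilon_0>0$ with the following property. Let $f$ be holomorphic on $U$ and real on $[1,9]$, with $|f-f_0|\le\varepsilon_0$ on $U$. Let $S$ be a smooth exact symplectic embedding of $\mathbb T\times[1,9]$ into $\mathbb T\times\mathbb R$ whose $\mathscr C^\ell$ distance from $(\phi,Y)\mapsto(\phi+f(Y),Y)$ is at most $\varepsilon\le\varepsilon_0$. Then $\mathbb T\times[2,8]$ is covered, up to area $C\sqrt\varepsilon$, by invariant $C$-Lipschitz graphs in $\mathbb T\times[1,9]$ on which $S$ is conjugate to an irrational rotation.*

The next estimate is the analog of a known one for Birkhoff billiards [15, 16]. For normal forms of the outer length billiard, see also [4].

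**Proposition 5.4.** *For every $M$ there is a $C$ such that, for all small $\varepsilon>0$, some regular curve lies in $\{\varepsilon\le y\le C\varepsilon\}$, and regular curves cover the region below it up to area $C\varepsilon^M$.*

*Proof.* In the expansions below, $O(\eta^N)$ means $\eta^N$ times a smooth function, and likewise for other variables. By (3.1) and (3.5), $\sqrt y=\frac12\sqrt{r(s)}\,\delta+O(\delta^2)$, and $B$ is smooth in $(s,\sqrt y)$ up to the boundary. Also,

$$\frac{y\circ B}{y}=\frac{l_2}{l_1}=1+\frac{r'(s)}{3r(s)}\,\delta+O(\delta^2).$$

Hence $\eta=r(s)^{-1/6}\sqrt y$ satisfies $\eta\circ B=\eta+O(\eta^3)$, and $\delta=a(s)\eta+O(\eta^2)$ with $a=2r^{-1/3}$.

Suppose that $\eta\circ B=\eta+g(s)\eta^{N+1}+O(\eta^{N+2})$ with $N\ge2$. For $\tilde\eta=\eta+b(s)\eta^N$ we get

$$\tilde\eta\circ B-\tilde\eta=(g+ab')\eta^{N+1}+O(\eta^{N+2}).$$

Choose a periodic $b$ that makes $g+ab'$ constant. This constant is zero, since otherwise $B$ would change the area of the small sublevel sets of $\tilde\eta$. By induction, for any $N$ we may assume $\eta\circ B=\eta+O(\eta^{N+1})$.

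Write $\mathrm ds\wedge\mathrm dy=\eta\varrho(s,\eta)\,\mathrm ds\wedge\mathrm d\eta$, where $\varrho$ is smooth and positive. Let $\bar\varrho(\eta)$ be the mean of $\varrho$ over $s$. Define smooth coordinates $(\phi,\zeta)$ near the boundary by

$$\phi=\frac1{\bar\varrho(\eta)}\int_0^s\varrho(\sigma,\eta)\,\mathrm d\sigma,\qquad\zeta^2=\int_0^\eta\xi\bar\varrho(\xi)\,\mathrm d\xi.$$

The area form becomes $\mathrm d\phi\wedge\mathrm d(\zeta^2)$, and $\zeta^2$ is comparable to $y$. We have $\zeta\circ B=\zeta+O(\zeta^{N+1})$, so area preservation gives $\partial_\phi(\phi\circ B)=1+O(\zeta^N)$. Therefore

$$B(\phi,\zeta)=\big(\phi+Q(\zeta)+O(\zeta^N),\ \zeta+O(\zeta^{N+1})\big),$$

where $Q$ is a polynomial with $Q(0)=0$ and $Q'(0)>0$.

For a large integer $j$, put $Y=j^2\zeta^2$. On $\frac12\le Y\le10$ and in every $\mathscr C^\ell$ norm, $B$ is $O(j^{-N})$-close to $(\phi+Q(\sqrt Y/j),Y)$, which is $O(1/j)$-close to the identity. The chain rule and the discrete Gronwall inequality show that, on $1\le Y\le9$, the iterate $B^j$ is $O(j^{1-N})$-close in $\mathscr C^\ell$ to

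$$(\phi,Y)\mapsto\big(\phi+jQ(\sqrt Y/j),\,Y\big).$$

The map $B^j$ is exact because it preserves area and the boundary circle. The functions $jQ(\sqrt Y/j)$ converge to $Q'(0)\sqrt Y$ on a complex neighborhood of $[1,9]$. By Theorem 5.3, $B^j$-invariant graphs cover $\{2\le Y\le8\}$ up to a fraction $O(j^{(1-N)/2})$ of its area.

These graphs are regular curves for large $j$. Indeed, along each of them $\mathrm ds/\mathrm d\phi=\partial_\phi s+O(1/j)$ is bounded away from zero, so they are Lipschitz graphs over $s$. Each graph meets its image under $B$, by area preservation. Both are minimal sets of $B^j$, so they coincide.

When $j$ runs through the large powers of two, the annuli $\{2\le j^2\zeta^2\le8\}$ cover a punctured neighborhood of the boundary. Summation shows that the uncovered part of $\{y\le C\varepsilon\}$ has area $O(\varepsilon^{(N+3)/4})$. A suitable $j$ comparable to $\varepsilon^{-1/2}$ provides the required curve. Since $N$ is arbitrary, the proof is complete. $\square$

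**Theorem 5.5.** *For every oval $K$ and every $M$,*

$$\big|\{\beta\in{]0,\varepsilon[}\mid\nu(\beta)\in\mathbb Q\}\big|=O(\varepsilon^M)\qquad\text{as }\varepsilon\to0.$$

*If $D\subset\Omega$ is a compact convex neighborhood of $K$ and $\varepsilon$ is small, then (1.2) has a unique and continuous minimizer for all other $\beta<\varepsilon$.*

*Proof.* Apply Proposition 5.4 with $e(\varepsilon)$ in place of $\varepsilon$. Let $a_0\ge e(\varepsilon)$ be the area below the resulting curve. Label every regular curve by the area below it. Regular curves are ordered, so those whose labels lie in a given interval cover an area at most the length of that interval. Hence the labels in $]0,a_0]$ have outer measure at least $a_0-Ce(\varepsilon)^M$.

By Proposition 5.2, and because $e$ is injective, no label belongs to the Borel set $e(\nu^{-1}(\mathbb Q))$. This set therefore meets $]0,e(\varepsilon)[$ in measure at most $Ce(\varepsilon)^M$. Since $e'>2$ and $e(\varepsilon)=O(\varepsilon^{2/3})$, the exceptional weights have measure $O(\varepsilon^{2M/3})$. As $M$ is arbitrary, the estimate follows. The last statement is item 1 of Theorem 4.5. $\square$

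## 6 Conclusions

For inpainting around an oval, under Assumption 4.1, the relaxed vertex count is the average number of vertices per turn of a billiard trajectory. The relaxation does not require this trajectory to close after one turn, or to close at all. This freedom lowers the energy by less than the price of one vertex, but it changes the nature of the minimizer. For most small weights the optimal trajectories never close, and the reconstructed image has no edges.

Our proof uses the convexity of $K$ and the hard constraints. For the segmentation problem of [9], an edge may cut into the object, so it has an offset as well as a direction. The order structure of Section 3 is then lost, and we do not know whether Theorem 5.5 persists. It also remains open whether a tractable relaxation can enforce closing after a single turn.

## References

1. Albers, P., Tabachnikov, S.: Monotone twist maps and Dowker-type theorems. arXiv:2307.01485 (2023)
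2. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
3. Aubry, S., Le Daeron, P.Y.: The discrete Frenkel–Kontorova model and its extensions I. Physica D **8**, 381–422 (1983)
4. Baracco, L., Bernardi, O., Fierobe, C.: Starting the study of outer length billiards. arXiv:2504.11915 (2025)
5. Bellettini, G., Caselles, V., Novaga, M.: Explicit solutions of the eigenvalue problem $-\operatorname{div}(Du/|Du|)=u$ in $\mathbb R^2$. SIAM J. Math. Anal. **36**, 1095–1129 (2005)
6. Bialy, M., Tabachnikov, S.: Remarks on the outer length billiards. arXiv:2603.05998 (2026)
7. Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F., Weiss, P.: On representer theorems and convex regularization. SIAM J. Optim. **29**, 1260–1281 (2019)
8. Bredies, K., Carioni, M.: Sparsity of solutions for variational inverse problems with finite-dimensional data. Calc. Var. Partial Differential Equations **59**, 14 (2020)
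9. Bredies, K., Pock, T., Wirth, B.: Convex relaxation of a class of vertex penalizing functionals. J. Math. Imaging Vision **47**, 278–302 (2013)
10. Bredies, K., Pock, T., Wirth, B.: A convex, lower semicontinuous approximation of Euler's elastica energy. SIAM J. Math. Anal. **47**, 566–613 (2015)
11. Chambolle, A., Pock, T.: Total roto-translational variation. Numer. Math. **142**, 611–666 (2019)
12. Chan, T.F., Esedoḡlu, S., Nikolova, M.: Algorithms for finding global minimizers of image segmentation and denoising models. SIAM J. Appl. Math. **66**, 1632–1648 (2006)
13. Chou, W., Griffiths, R.B.: Ground states of one-dimensional systems using effective potentials. Phys. Rev. B **34**, 6219–6234 (1986)
14. Katok, A., Hasselblatt, B.: Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press (1995)
15. Kovachev, V., Popov, G.: Invariant tori for the billiard ball map. Trans. Amer. Math. Soc. **317**, 45–81 (1990)
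16. Lazutkin, V.F.: The existence of caustics for a billiard problem in a convex domain. Math. USSR Izv. **7**, 185–214 (1973)
17. Mañé, R.: Generic properties and problems of minimizing measures of Lagrangian systems. Nonlinearity **9**, 273–310 (1996)
18. Mather, J.N.: Minimal measures. Comment. Math. Helv. **64**, 375–394 (1989)
19. Mather, J.N.: Differentiability of the minimal average action as a function of the rotation number. Bol. Soc. Brasil. Mat. **21**, 59–70 (1990)
20. Pöschel, J.: Integrability of Hamiltonian systems on Cantor sets. Comm. Pure Appl. Math. **35**, 653–696 (1982)
21. Schoenemann, T., Kahl, F., Masnou, S., Cremers, D.: A linear framework for region-based image segmentation and inpainting involving curvature penalization. Int. J. Comput. Vis. **99**, 53–68 (2012)
22. Shang, Z.: A note on the KAM theorem for symplectic mappings. J. Dynam. Differential Equations **12**, 357–383 (2000)
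23. Smirnov, S.K.: Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents. St. Petersburg Math. J. **5**, 841–867 (1994)
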